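\documentclass{amsart}
\usepackage{amsmath,amssymb,bm,enumerate,hyperref}

\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vj}{\bm{j}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vE}{\bm{E}}
\newcommand{\vF}{\bm{F}}
\newcommand{\vG}{\bm{G}}
\newcommand{\vJ}{\bm{J}}
\newcommand{\vth}{\bm{\theta}}
\newcommand{\vom}{\bm{\omega}}
\newcommand{\vPsi}{\bm{\Psi}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
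\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title[Recovering outgoing fields from their polarization]
{Recovering outgoing electromagnetic fields from their polarization on a plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine what can be recovered about a coherent, time harmonic
electromagnetic field from its polarization state on an open subset of a
plane. Neither phase nor intensity is measured, and there is no reference
wave. The field is only assumed to be radiated into a homogeneous medium
from a compact set lying strictly on one side of the plane. If the
polarization state is a rational function of position, the fields that
share it form an infinite dimensional space. Otherwise, we prove that
their tangential traces are exactly the multiples of a single trace by the
polynomials of degree at most some integer $d$. In the latter case the
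Stokes parameters determine the field up to a constant phase and finitely
many explicit alternatives. We deduce that the polarization of the total
field determines the field scattered by any compact body, if it is
illuminated from its unbounded exterior by a known dipole that is not
normal to the plane. For an open dense set of currents in a fixed compact
region, we also prove that the tangential field on the array is determined
up to a constant with H\"older stability, under an a priori bound on the
current.
\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
We are interested in recovering a time harmonic electric field $\vE$ from
polarization measurements made on a piece $\cA$ of the plane $x_3=0$.
Write $\vE_\parallel=(E_1,E_2)$ for the tangential field on this plane. For
coherent light, a polarimetric camera records the coherency matrix
$\vPsi=\vE_\parallel\vE_\parallel^*$, or equivalently the Stokes parameters
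\begin{equation}
 S_0=|E_1|^2+|E_2|^2,\quad S_1=|E_1|^2-|E_2|^2,\quad
 S_2+iS_3=2E_1\overline{E_2}.
 \label{eq:stokes}
\end{equation}
These leave one unknown phase at every point. The {\em polarization state}
contains still less. It is the ratio $E_1/E_2$, or the direction of the
vector $(S_1,S_2,S_3)$, and it describes the shape, orientation and
handedness of the polarization ellipse. It leaves an unknown complex factor
at every point. In return, it is unaffected by uncalibrated pixel gains and
by an unpolarized background of unknown brightness.

Bardsley, Cassier and Guevara Vasquez \cite{BCG} showed that coherency
matrices are enough to form high frequency Kirchhoff images of small
scatterers, when a known and suitably placed source acts as a reference.
Their work raises the question of how much of the field is really missing
from polarization data. We answer it for coherent fields, at one frequency,
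with no approximation and no reference. Our only assumption is that the
field is outgoing, with sources in some unknown compact subset of
$\{x_3>0\}$.

The answer (Theorem~\ref{thm:main}) depends on a property that is visible
in the data. If $E_1/E_2$ is a rational function of $(x_1,x_2)$, as it is
for uniform or radial polarization, then the fields with this polarization
form an infinite dimensional space. {\em In every other case the
polarization state determines both amplitude and phase, up to a polynomial
factor of bounded degree.} More precisely, the tangential fields consistent
with the data are exactly
\[
 P(x_1,x_2)\,\vF_\parallel,\qquad \deg P\le d,
\]
for one outgoing field $\vF$ and one integer $d$. Generically $d=0$. If the
intensity is also known, then for any $d$ only finitely many candidates
remain, up to a constant phase.

The strategy is to compare the two ends of a line in the plane. Along the
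line, an outgoing wave equals $e^{ikt}u_+(t)$ near $+\infty$ and
$e^{-ikt}u_-(t)$ near $-\infty$, and the sum of these two expressions
continues to an entire function. Two fields give two such entire vector
functions. If the polarizations agree, all the exponentials cancel in
their determinant, which then vanishes by Liouville's theorem. This forces
the unknown factor to be rational. The rigidity is an effect of measuring
at a finite distance. It fails for far field patterns, whose polarization
does not change when the current is convolved with a compactly supported
scalar function.

\subsection{Related work}
The reconstruction in \cite{BCG} is asymptotic in the frequency, keeps
finitely many scattering events, and requires the source to avoid a union
of cones containing the imaging window. Theorem~\ref{thm:scat} has none of
these restrictions. On the other hand, \cite{BCG} uses a single partially
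polarized illumination, whereas we need either a polarized one or two
partially polarized ones (Remark~\ref{rem:partial}).

The closest exact results for planar data that we know of are holographic.
Novikov \cite{Nov} proved that a scalar outgoing wave $u$ is determined by
the intensity of its sum with a known plane wave. See \cite{NN} for two
dimensions, \cite{NovPassive} for recovery from $\operatorname{Im}u$, and
Maretzke \cite{Mar} for the Fresnel approximation. For a spherical
reference wave, Novikov and Sivkin \cite{NS} give approximate formulas. From
\cite{Nov,NovPassive} we take the idea of restricting the Atkinson--Wilcox
expansion \cite{Wil} to rays in the measurement plane. Those proofs separate
terms that oscillate differently along one ray. Our data contain no such
terms, and we use the relation between opposite rays instead. Other
uniqueness results use superpositions of point sources \cite{XZZ}, or the
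modulus of a solution on a full dimensional set \cite{JP}.

Recovering two signals from their ratio is a known idea in finite
dimensions. It underlies blind channel identification \cite{XLTK},
vectorial phase retrieval \cite{RDN}, and the null space method of
Kornprobst, Paulus, Knapp and Eibert \cite{KPKE} for antenna measurements.
Our equation \eqref{eq:wedge} is the cross relation used in these works.
There, uniqueness requires a coprimality or rank condition.
Theorem~\ref{thm:main} computes the null space when the unknown ranges over
all outgoing Maxwell fields. The ambiguities in
Corollary~\ref{cor:stokes} come from conjugating polynomial factors, as in
Bruck and Sodin \cite{BS}, although our fields are not polynomials and our
sources are not discrete. Finally, applying Liouville's theorem to a
determinant is a standard device for Riemann--Hilbert problems, see e.g.
\cite{Dei}.

\subsection{Contents}
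Section~\ref{sec:setup} defines the fields and the data. The fields with a
given polarization, or with given Stokes parameters, are described in
section~\ref{sec:main}. We apply this to scattering in
section~\ref{sec:scat} and prove generic stability in
section~\ref{sec:stab}. Open questions are listed in
section~\ref{sec:future}. Two lemmas are proved in the appendices.

\section{Problem setup}
\label{sec:setup}
The wavenumber $k>0$ is fixed. We identify the plane $X=\{x_3=0\}$ with
$\real^2$ and write $\real^3_+=\{x_3>0\}$. The array $\cA$ is a nonempty
bounded open subset of $X$, and we place the origin in it. Polynomials have
complex coefficients, the dot product is bilinear, and
$\va\wedge\vb=a_1b_2-a_2b_1$ for $\va,\vb\in\complex^2$.

An {\em outgoing wave} with sources in a compact set $K\subset\real^3_+$ is
a solution of $(\Delta+k^2)u=0$ in $\real^3\setminus K$ that satisfies the
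Sommerfeld radiation condition. An {\em outgoing field} is a divergence
free vector field whose components are outgoing waves. These are the
radiating solutions of Maxwell's equations \cite[Ch.~6]{CK}. Unless $K$ is
specified, it may depend on the wave, and we identify waves that agree for
$x_3\le0$. The basic examples are $G(\vx,\vy)=e^{ikr}/(4\pi r)$, where
$\vr=\vx-\vy$ and $r=|\vr|$, and the field of a dipole
$\vj\in\complex^3$ at $\vy\in\real^3_+$,
\begin{equation}
 \vG(\vx,\vy)\vj=G(\vx,\vy)\Big[(1+m)\vj-(1+3m)\frac{\vr\cdot\vj}{r^2}\vr\Big],
 \qquad m=\frac{ikr-1}{(kr)^2}.
 \label{eq:dipole}
\end{equation}

Recall that a solution in all of $\real^3$ that satisfies the radiation
condition is zero \cite[Ch.~2]{CK}. This has three standard consequences.
\begin{enumerate}[(F1)]
\item Outside any neighborhood of $K$, an outgoing wave has the form
$\int G(\cdot,\vy)f(\vy)\,d\vy$ with $f\in C_c^\infty(\real^3_+)$. To see
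this, cut the wave off near $K$.
\item The operators $\partial_j$ and $\Omega_{jl}=x_j\partial_l-x_l\partial_j$
preserve the outgoing waves with sources in $K$, because they commute with
the convolution in (F1).
\item An outgoing wave that vanishes on $X$ vanishes in the unbounded
component of $\real^3\setminus K$. To see this, reflect its restriction to
$\{x_3\le 0\}$ oddly and use analyticity.
\end{enumerate}

\subsection{The full data problem}
Let $\cT$ be the space of traces on $X$ of outgoing waves. Its elements are
real analytic, so they are determined by their values on $\cA$. Put
\[
 T=\partial_1^2+\partial_2^2+k^2,
\]
so that $T=-\partial_3^2$ on outgoing waves. The full data are the complex
values of $\vE_\parallel$. They are characterized as follows.

\begin{lemma}
\label{lem:trace}
A function $\vu:X\to\complex^2$ equals $\vE_\parallel$ for an outgoing field
$\vE$ if and only if $u_1$, $u_2$ and $\vx\cdot\vu=x_1u_1+x_2u_2$ belong to
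$\cT$. The field $\vE$ is then unique.
\end{lemma}
\begin{proof}
For an outgoing field,
$k^2\vx\cdot\vE=(\vx\times\nabla)\cdot(\nabla\times\vE)$ is an outgoing wave
by (F2). This gives necessity. Conversely, let $E_1,E_2,\psi$ be outgoing
waves with traces $u_1,u_2,\vx\cdot\vu$, and define the outgoing wave
$E_3=\partial_3\psi-\Omega_{13}E_1-\Omega_{23}E_2$. On $X$ we have
\[
 \partial_3E_3=-T(\vx\cdot\vu)+\sum_{j=1,2}(x_jTu_j+\partial_ju_j)
 =-\partial_1u_1-\partial_2u_2 .
\]
Thus $\nabla\cdot\vE$ has zero trace and vanishes by (F3). Finally, if
$\vE_\parallel=0$, then $E_1=E_2=0$ by (F3). Hence $\partial_3E_3=0$, and
$E_3=0$ since it decays.
\end{proof}

\subsection{Polarization data problem}
Two outgoing fields have the {\em same polarization} if
\begin{equation}
 \vE_\parallel\wedge\vE'_\parallel=0\quad\text{on }\cA.
 \label{eq:wedge}
\end{equation}
By analyticity, \eqref{eq:wedge} then holds on $X$. For $\vE\neq0$, we
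denote by $\cS(\vE)$ the vector space of all outgoing fields $\vE'$
satisfying \eqref{eq:wedge}. The problem is to describe this space.

Two functions $p,q$ on $X$, or on a line, are {\em rationally dependent} if
$Ap+Bq=0$ there for some polynomials $A,B$ that are not both zero. We say
that $\vE$ has {\em rational polarization} if $E_1$ and $E_2$ are rationally
dependent on $X$.

\section{Fields with the same polarization}
\label{sec:main}
Our main result is the following.

\begin{theorem}
\label{thm:main}
Let $\vE\neq0$ be an outgoing field.
\begin{enumerate}[(i)]
\item If the polarization of $\vE$ is not rational, there are an outgoing
field $\vF$, unique up to a constant factor, and an integer $d\ge0$ such
that
\begin{equation}
 \{\vE'_\parallel:\vE'\in\cS(\vE)\}
 =\{P\vF_\parallel:P\in\complex[x_1,x_2],\ \deg P\le d\}.
 \label{eq:main}
\end{equation}
In particular $\dim\cS(\vE)=(d+1)(d+2)/2$.
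\item If the polarization of $\vE$ is rational, then $\dim\cS(\vE)=\infty$.
\end{enumerate}
\end{theorem}

We first work on one line (sections~\ref{sec:ends} and \ref{sec:det}), then
study polynomial factors (section~\ref{sec:factors}), and prove the theorem
in section~\ref{sec:proof}.

\subsection{The two ends of a line}
\label{sec:ends}
We parametrize a line $\ell\subset X$ by $\vx(t)=\vx_0+t\vth$, with $\vth$
in the unit circle $\mathbb S^1$.

\begin{lemma}
\label{lem:ends}
For every $u\in\cT$ there is an entire function $u^\sharp$ on $\complex^2$
with the following property. For each line $\ell$ there are $R>0$ and
functions $u_\pm$, holomorphic for $R<|t|\le\infty$ and zero at $\infty$,
such that
\begin{align}
 u(\vx(t))&=e^{\pm ikt}u_\pm(t) &&\text{for real $t$ with }\pm t>R,
 \label{eq:ends}\\
 u^\sharp(\vx(t))&=e^{ikt}u_+(t)+e^{-ikt}u_-(t)
 &&\text{for complex $t$ with }|t|>R.
 \label{eq:sum}
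\end{align}
If $u\not\equiv0$ on $\ell$, then none of $u_+$, $u_-$ and
$u^\sharp(\vx(\cdot))$ vanishes identically.
\end{lemma}
\begin{proof}
Write $u=\int G(\cdot,\vy)f(\vy)\,d\vy$. Here $f$ may be any distribution
with compact support in $\real^3_+$. Take $R>|\vy-\vx_0|$ for all $\vy$ in
this support. We have
$(\vx(t)-\vy)\cdot(\vx(t)-\vy)=(t-\tau)(t-\bar\tau)$, where
$|\tau|=|\vy-\vx_0|$. For $|t|>R$ define, with the principal square root,
\[
 r(t,\vy)=t\sqrt{(1-\tau/t)(1-\bar\tau/t)} .
\]
The functions $t/r$ and $r-t$ are holomorphic for $R<|t|\le\infty$ and
analytic in $\vy$ and $\vth$. Moreover $r=\pm|\vx(t)-\vy|$ for $\pm t>R$.
Therefore \eqref{eq:ends} holds with
\begin{equation}
 u_\pm(t)=\pm\int\frac{e^{\pm ik(r-t)}}{4\pi r}f(\vy)\,d\vy .
 \label{eq:upm}
\end{equation}
Since $\sin(kr)/r$ is an entire function of $r^2$, the formula
\[
 u^\sharp(\vx)=\frac{i}{2\pi}\int\frac{\sin kr}{r}f(\vy)\,d\vy,
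 \qquad r^2=(\vx-\vy)\cdot(\vx-\vy),
\]
defines an entire function, and it satisfies \eqref{eq:sum}.

If $u\not\equiv0$ on $\ell$, then $u_\pm\not\equiv0$ by analyticity. If
$u^\sharp(\vx(\cdot))$ were zero, then $e^{2ikt}=-u_-/u_+$ would be
meromorphic at $\infty$, which is false.
\end{proof}

By \eqref{eq:ends} and \eqref{eq:sum}, the functions $u_\pm$ and $u^\sharp$
depend only on the trace $u$. For the same reason, {\em a linear relation
with polynomial coefficients among traces $u_j$ also holds among the
$u_{j,+}$, among the $u_{j,-}$ and among the $u_j^\sharp$}. We apply the
lemma to vectors componentwise, and write $\vE_\pm$ and $\vE^\sharp$ for
the $\complex^2$ valued functions associated with $\vE_\parallel$.

\subsection{A determinant identity}
\label{sec:det}
The next proposition is the main step of the paper.

\begin{proposition}
\label{prop:line}
Let $\vu,\vv\in\cT^2$, and let $\ell$ be a line on which $u_1$ and $u_2$ are
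not rationally dependent. Then $\vu_+\wedge\vu_-\not\equiv0$. If in addition
$\vu\wedge\vv=0$ on $\ell$, then $u_1$ and $v_1$ are rationally dependent on
$\ell$.
\end{proposition}
\begin{proof}
The hypothesis implies $u_1\not\equiv0$ on $\ell$. We claim that for
$p\in\cT$,
\begin{equation}
 \frac{p_+}{u_{1,+}}=\frac{p_-}{u_{1,-}}
 \quad\Longrightarrow\quad \frac{p}{u_1}\text{ is rational on }\ell.
 \label{eq:criterion}
\end{equation}
Indeed, the common value $w$ of the two quotients is meromorphic at
$\infty$. By \eqref{eq:sum} it equals $p^\sharp/u_1^\sharp$, which is
meromorphic in $t\in\complex$. So $w$ is rational, and $p=wu_1$ on $\ell$ by
\eqref{eq:ends} and analyticity. Taking $p=u_2$ in \eqref{eq:criterion}
shows that $\vu_+\wedge\vu_-\not\equiv0$.

Now let $\vu\wedge\vv=0$ on $\ell$. By \eqref{eq:ends} we have
$\vu_+\wedge\vv_+=\vu_-\wedge\vv_-=0$. Hence $\vv_\pm=w_\pm\vu_\pm$, where
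$w_\pm=v_{1,\pm}/u_{1,\pm}$. When we expand $\vu^\sharp\wedge\vv^\sharp$
using \eqref{eq:sum}, the coefficients of $e^{\pm2ikt}$ vanish, and we are
left with
\begin{equation}
 \vu^\sharp\wedge\vv^\sharp=\vu_+\wedge\vv_-+\vu_-\wedge\vv_+
 =(w_--w_+)\,\vu_+\wedge\vu_- .
 \label{eq:key}
\end{equation}
The left side is entire in $t$, and the middle expression tends to zero as
$|t|\to\infty$. By Liouville's theorem both vanish. Thus $w_+=w_-$, and we
conclude by \eqref{eq:criterion} with $p=v_1$.
\end{proof}

To pass from lines to the plane we use a version of the classical theorem
on separately rational functions \cite{BM}. A proof is included in
Appendix~\ref{app:lines}.

\begin{lemma}
\label{lem:lines}
If two real analytic functions on $X$ are not rationally dependent, then
for almost every $(\vx_0,\vth)\in X\times\mathbb S^1$ they are not
rationally dependent on the line $\vx_0+\real\vth$.
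\end{lemma}

\subsection{Polynomial factors}
\label{sec:factors}
Let $v\neq0$ be a finite sum of products of polynomials and elements of
$\cT$. By \eqref{eq:upm} with $\vx_0=0$, for large $\rho$ we have a
convergent expansion
\[
 v(\rho\vth)=e^{ik\rho}\sum_{n\ge\nu}a_n(\vth)\rho^{-n-1},
 \qquad a_\nu\not\equiv0 .
\]
The $a_n$ are real analytic, and the series can be differentiated term by
term. This defines an integer $\nu=\nu(v)$, which is nonnegative if
$v\in\cT$. We set $\nu(0)=\infty$. For a nonzero polynomial $P$,
\begin{equation}
 \nu(Pv)=\nu(v)-\deg P
 \quad\text{and}\quad
 \nu(Tv)=\nu(v)+1 .
 \label{eq:nu}
\end{equation}
The second identity follows by writing $T$ in polar coordinates: the
leading term of $Tv$ is $-ik(2\nu+1)e^{ik\rho}a_\nu\rho^{-\nu-2}$. In
particular $Tv\neq0$.

The following lemma is proved in Appendix~\ref{app:factors}. The sources of
the waves it produces need not lie in the same compact set as the original
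ones.

\begin{lemma}
\label{lem:factors}
Let $u,v\in\cT$.
\begin{enumerate}[(a)]
\item If $P$ is a polynomial with $\deg P\le\nu(u)$, then $Pu\in\cT$.
\item If $Av=Bu$ for nonzero coprime polynomials $A,B$, then $u/A\in\cT$.
\end{enumerate}
\end{lemma}

In view of Lemma~\ref{lem:trace}, we define the {\em order} of a nonzero
outgoing field by
\[
 \ord\vE=\min\{\nu(E_1),\,\nu(E_2),\,\nu(\vx\cdot\vE_\parallel)\}\ge0 .
\]

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
\begin{proof}
In the first three steps, the polarization of $\vE$ is not rational. Every
nonzero $\vE'\in\cS(\vE)$ then has this property too, and
$\cS(\vE')=\cS(\vE)$.

{\bf The factor is rational:} Let $0\neq\vE'\in\cS(\vE)$. By
Lemma~\ref{lem:lines}, Proposition~\ref{prop:line} applies to
$\vE_\parallel$ and $\vE'_\parallel$ on almost every line. So $E_1$ and
$E_1'$ are rationally dependent on almost every line, and hence on $X$, by
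Lemma~\ref{lem:lines} again. Since $E_1\not\equiv0$, this and
\eqref{eq:wedge} give nonzero coprime polynomials $A,B$ with
\begin{equation}
 A\vE'_\parallel=B\vE_\parallel .
 \label{eq:AB}
\end{equation}
Apply Lemma~\ref{lem:factors}(b) to $E_1$, $E_2$ and
$\vx\cdot\vE_\parallel$. By Lemma~\ref{lem:trace} and \eqref{eq:nu},
\begin{equation}
 \vE_\parallel/A\text{ is the trace of a field in $\cS(\vE)$ of order }
 \ord\vE+\deg A .
 \label{eq:divide}
\end{equation}

{\bf The order is bounded:} By Lemma~\ref{lem:lines} and
Proposition~\ref{prop:line}, we can fix $\vx_0$ so that
$\vE_+\wedge\vE_-\not\equiv0$ for almost every $\vth$. For such a direction,
\[
 \vE^\sharp\wedge\vE_-=e^{ikt}\,\vE_+\wedge\vE_-\neq0
 \quad\text{for all large finite }|t|.
\]
Thus the two entire components of $\vE^\sharp(\vx_0+t\vth)$ have a finite
number $N(\vth)$ of common zeros, counted with multiplicity. Some value $N$
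is taken for infinitely many $\vth$. Note that $N$ does not depend on
$\vE'$.

With $A$ as in \eqref{eq:AB}, we have
$\vE^\sharp=A\,(\vE_\parallel/A)^\sharp$. So $A(\vx_0+t\vth)$ has degree at
most $N$ in $t$ for infinitely many $\vth$. This degree equals $\deg A$ for
all but finitely many $\vth$, so $\deg A\le N$. By \eqref{eq:nu} and
\eqref{eq:AB}, $\ord\vE'\le\ord\vE+N$.

{\bf A field of maximal order:} Choose a nonzero $\vF\in\cS(\vE)$ of maximal
order $d$. For a nonzero $\vE'\in\cS(\vE)$, the first step with $\vF$ in
place of $\vE$ gives $A\vE'_\parallel=B\vF_\parallel$. By \eqref{eq:divide}
and maximality, $A$ is constant. Hence $\vE'_\parallel=P\vF_\parallel$ for a
polynomial $P$ of degree $d-\ord\vE'\le d$. Conversely, if $\deg P\le d$,
then $P\vF_\parallel$ is the trace of an outgoing field by
Lemmas~\ref{lem:factors}(a) and \ref{lem:trace}. This proves
\eqref{eq:main}. The traces of two fields $\vF$ satisfying \eqref{eq:main}
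are polynomial multiples of each other, so the fields are proportional.

{\bf Rational polarization:} Suppose $AE_1+BE_2=0$ on $X$, with
$(A,B)\neq(0,0)$. Fix $\vy\in\real^3_+$ and let
$g_n=T^nG(\cdot,\vy)|_X$. Then $g_n\in\cT$ by (F2), and $\nu(g_n)=n$ by
\eqref{eq:nu}. If $n$ exceeds the degrees of $A$ and $B$, then
$(-Bg_n,Ag_n)$ is the trace of an outgoing field, by
Lemmas~\ref{lem:factors}(a) and \ref{lem:trace}. These fields belong to
$\cS(\vE)$. They are linearly independent because the $\nu(g_n)$ are
distinct.
\end{proof}

\subsection{Stokes parameter data}
We now add the intensity to the data. Let $\bar P$ denote the polynomial
whose coefficients are the conjugates of those of $P$.

\begin{corollary}
\label{cor:stokes}
Let $\vE$ be an outgoing field whose polarization is not rational, and
write $\vE_\parallel=P\vF_\parallel$ as in \eqref{eq:main}. The outgoing
fields with the same Stokes parameters \eqref{eq:stokes} on $\cA$ are
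exactly those with traces
\[
 e^{i\phi}P_1\bar P_2\,\vF_\parallel,\qquad\phi\in\real,
\]
where $P=P_1P_2$ is a factorization into polynomials. Up to a constant
phase, there are at most $2^{\deg P}$ of them.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, these fields have the traces $Q\vF_\parallel$
with $|Q|=|P|$ on $\cA$, that is $Q\bar Q=P\bar P$. Write $P=P_1P_2$ and
$Q=P_1Q_2$, with $P_2$ and $Q_2$ coprime. Then
$Q_2\bar Q_2=P_2\bar P_2$, so $Q_2$ divides $\bar P_2$ and has the same
degree. Hence $Q_2=e^{i\phi}\bar P_2$. The converse is clear, and the count
follows from unique factorization.
\end{proof}

\section{Recovering scattered fields}
\label{sec:scat}
In a scattering experiment, part of the field comes from the illuminating
source. We show that this removes the polynomial ambiguity. Throughout the
section, $K_0$ and $K_1$ are disjoint compact subsets of $\real^3_+$ such
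that $\real^3\setminus(K_0\cup K_1)$ is connected. They contain the source
and the scatterer, respectively. No model of the scatterer is needed, and
the source may be behind it or inside an open cavity.

\begin{theorem}
\label{thm:scat}
Let $\vE=\vE^0+\vE^1$ and $\vE'=\vE'^0+\vE'^1$ have the same polarization on
$\cA$, where $\vE^n$ and $\vE'^n$ are outgoing fields with sources in $K_n$.
\begin{enumerate}[(i)]
\item If $\vE'^0=\vE^0$ and the polarization of $\vE^0$ is not rational,
then $\vE'=\vE$.
\item Let $\vE^0=\vG(\cdot,\vx_s)\vj$ with $\vx_s\in K_0$ and
$\vj_\parallel=(j_1,j_2)\neq0$. Then the polarization of $\vE^0$ is not
rational. If $\vE'^0=\vG(\cdot,\vx_s)\vj'$ for some $\vj'\in\complex^3$,
then $\vE'=c\vE$ and $\vj'=c\vj$ for a constant $c$.
\end{enumerate}
\end{theorem}

The proof rests on the fact that a polynomial relation between traces holds
separately for each of the two parts of the source.

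\begin{lemma}
\label{lem:local}
Let $u^n,v^n$ be outgoing waves with sources in $K_n$, $n=0,1$, and let
$A,B$ be polynomials. If $A(u^0+u^1)+B(v^0+v^1)=0$ on $X$, then
$Au^0+Bv^0=0$ on $X$.
\end{lemma}
\begin{proof}
We claim that if $\deg A\le N$, there is an operator $L_{A,N}$ in the
unital algebra generated by the $\partial_j$ and $\Omega_{jl}$ such that
\[
 T^N(Aw)=L_{A,N}w\quad\text{on $X$, for every outgoing wave }w.
\]
This is clear for constant $A$. We proceed by induction on $N$, and by
linearity we may assume $A=x_jA_1$ with $j\in\{1,2\}$. We have
$T^Nx_j=(x_jT+2N\partial_j)T^{N-1}$. Also $x_jTw=-\Omega_{j3}\partial_3w$ on
$X$ for every outgoing wave $w$. So we can take
$L_{A,N}=(2N\partial_j-\Omega_{j3}\partial_3)L_{A_1,N-1}$.

Let $N\ge\deg A,\deg B$, and put $V^n=L_{A,N}u^n+L_{B,N}v^n$. By (F2),
$V^n$ is outgoing with sources in $K_n$. The trace of $V^0+V^1$ is zero, so
$V^0=-V^1$ outside $K_0\cup K_1$ by (F3). Thus $V^0$ extends to a radiating
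solution in all of $\real^3$, and it vanishes. This means that
$T^N(Au^0+Bv^0)=0$ on $X$. The conclusion follows from \eqref{eq:nu}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scat}]
{\bf Known incident field:} Suppose that the polarization of $\vE^0$ is not
rational. By Lemma~\ref{lem:local}, neither is that of $\vE$.
Theorem~\ref{thm:main} gives polynomials $A\neq0$ and $B$ with
$A\vE'_\parallel=B\vE_\parallel$. By Lemma~\ref{lem:local} again,
\begin{equation}
 A\vE'^0_\parallel=B\vE^0_\parallel .
 \label{eq:inc}
\end{equation}
If $\vE'^0=\vE^0$, then $A=B$, and (i) follows from Lemma~\ref{lem:trace}.

{\bf Dipole source:} We use \eqref{eq:dipole} with $\vy=\vx_s$. On $X$, the
polynomial $r^2$ is not a square, so $r$ and $m$ are not rational.
Consequently, if $a,b$ are rational functions,
\begin{equation}
 (1+m)a=(1+3m)b\quad\Longrightarrow\quad a=b=0 .
 \label{eq:mfree}
\end{equation}
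Suppose $\vp\cdot\vE^0_\parallel=0$, where $\vp$ is a pair of polynomials.
By \eqref{eq:mfree}, $\vp\cdot\vj_\parallel=0$ and
$(\vr\cdot\vj)(\vp\cdot\vr_\parallel)=0$. At almost every point of $X$ we
have $\vr\cdot\vj\neq0$ and $\vj_\parallel\wedge\vr_\parallel\neq0$. Hence
$\vp=0$, and the polarization of $\vE^0$ is not rational.

We can therefore use \eqref{eq:inc}. By \eqref{eq:mfree}, the vector
$\vv=A\vj'-B\vj$ satisfies $\vv_\parallel=0$ and $\vr\cdot\vv=0$. As
$r_3\neq0$ on $X$, we get $\vv=0$. So $c=B/A$ is constant, which proves
(ii).
\end{proof}

\begin{remark}[Sharpness]
The condition $\vj_\parallel\neq0$ cannot be dropped. If a vertical dipole
illuminates a homogeneous ball centered on the vertical line through it,
the polarization is radial by symmetry, whatever the ball.

The ambiguities of section~\ref{sec:main} also occur. Let
$\vy_1\neq\vy_2$ be points of $\real^3_+$ and $n\ge1$. By
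Lemmas~\ref{lem:trace} and \ref{lem:factors}(a),
$\vu=T^{n+1}(G(\cdot,\vy_1),G(\cdot,\vy_2))|_X$ is the trace of a field of
order at least $n$. Its polarization is not rational, by
Lemma~\ref{lem:local}. So $d$ can be arbitrarily large, and
$(x_1+i)\vu$ and $(x_1-i)\vu$ are traces of nonproportional fields with the
same Stokes parameters.
\end{remark}

\begin{remark}[Small scatterers]
In the Foldy--Lax model, which includes multiple scattering of all orders,
$\vE^1=\sum_n\vG(\cdot,\vy_n)\vp_n$ with
\[
 \vp_n=\bm\alpha_n\bm e_n,\qquad
 \bm e_n=\vG(\vy_n,\vx_s)\vj+\sum_{l\neq n}\vG(\vy_n,\vy_l)\vp_l .
\]
Let $\vx_s$ and $\vj$ be known, with $\vj_\parallel\ne0$. Apply
Theorem~\ref{thm:scat} with $K_0=\{\vx_s\}$ and with $K_1$ the union of two
finite configurations. The polarization state then determines the positions
$\vy_n$ where $\vp_n\neq0$, the moments $\vp_n$, and hence the exciting
fields $\bm e_n$. Three such illuminations whose exciting fields at $\vy_n$
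are independent determine the whole polarizability tensor $\bm\alpha_n$.
\end{remark}

\begin{remark}[Partially polarized sources]
\label{rem:partial}
In \cite{BCG}, the moment $\vj$ is random with covariance
$\bm U\bm C\bm U^*$, where $\bm U$ is a $3\times2$ isometry, and the averaged
matrix $\vPsi$ is linear in $\bm C$. Suppose two exposures are made with
known, linearly independent matrices $\bm C,\bm C'\ge0$. By simultaneous
diagonalization, their real span contains $\vv_1\vv_1^*$ and $\vv_2\vv_2^*$
for a basis $\vv_1,\vv_2$ of $\complex^2$. The corresponding combinations of
the data are the coherent data for $\vj=\bm U\vv_1$ and $\vj=\bm U\vv_2$. If
the range of $\bm U$ does not contain $(0,0,1)$, Theorem~\ref{thm:scat}
gives the response of a linear scatterer to every moment in this range.
\end{remark}

\section{Generic uniqueness and stability}
\label{sec:stab}
We return to fields with no known part. Let $K\subset\real^3_+$ be a compact
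set with nonempty interior. For a current $\vJ\in L^2(K)^3$, put
$\vE[\vJ]=\int_K\vG(\cdot,\vy)\vJ(\vy)\,d\vy$.

\begin{theorem}
\label{thm:stab}
There are an exponent $\mu\in(0,1)$, depending only on $K$ and $\cA$, and an
open dense set $\cG\subset L^2(K)^3$ with the following properties.
\begin{enumerate}[(i)]
\item For each $\vJ\in\cG$ there is a constant $C$ such that, for all
$\vJ'\in L^2(K)^3$, the fields $\vE=\vE[\vJ]$ and $\vE'=\vE[\vJ']$ satisfy
\begin{equation}
 \min_{c\in\complex}\|\vE'_\parallel-c\vE_\parallel\|_{L^\infty(\cA)}
 \le C\,\|\vJ'\|_{L^2}^{1-\mu}\,
 \|\vE_\parallel\wedge\vE'_\parallel\|_{L^\infty(\cA)}^{\mu}.
 \label{eq:stab}
\end{equation}
\item For $\vJ$ in a dense $G_\delta$ subset of $\cG$, the only outgoing
fields with the same polarization as $\vE[\vJ]$, with sources in $K$ or
not, are its constant multiples.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $R_0$ with $K\cup\cA\subset\{|\vx|<R_0\}$. We use the lines
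$\vx(t)=t\vth$. Lemma~\ref{lem:ends} applies with $R=R_0$ to the components
of the distribution $\vJ+k^{-2}\nabla(\nabla\cdot\vJ)$. Its formulas bound
$t\vE_\pm$ for $|t|>R_0$, and $\vE^\sharp$ on compact sets, by a constant
times $\|\vJ\|_{L^2}$, uniformly in $\vth$. Likewise,
$\vE_\parallel(t\vth)$ extends holomorphically, with such a bound, to the
rectangle
\[
 D=\{|\operatorname{Re}t|<6R_0,\ |\operatorname{Im}t|<\tfrac12\dist(K,X)\},
\]
because $\operatorname{Re}r^2\ge\frac34\dist(K,X)^2$ there. Let $\cG$ be the
set of currents such that, for all $\vth\in\mathbb S^1$,
\begin{enumerate}[(G1)]
\item $\vE_\parallel(0)\neq0$, and $\vE^\sharp(t\vth)\neq0$ for
$|t|\le3R_0$;
\item $t\vE_+(t)\neq0$ for $2R_0\le|t|\le\infty$;
\item $\vE_+\wedge\vE_-\neq0$ at $t=2R_0$.
\end{enumerate}
This set is open by compactness.

{\bf Density:} We use a dimension count. Let
$\Lambda_z:L^2(K)^3\to\complex^n$ be bounded linear surjections depending
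smoothly on a point $z$ of a manifold of real dimension $q$. Let $Z$ be a
compact subset of this manifold, and let $\Sigma\subset\complex^n$ be a
closed finite union of submanifolds of real codimension greater than $q$.
Then
\begin{equation}
 \{\vJ:\Lambda_z\vJ\notin\Sigma\text{ for all }z\in Z\}
 \text{ is open and dense.}
 \label{eq:transv}
\end{equation}
Indeed, by compactness there is a finite dimensional space $V$ on which
$\Lambda_z$ is onto for all $z$ near $Z$. For fixed $\vJ$, the pairs
$(z,\vJ_1)$ with $z$ near $Z$, $\vJ_1\in V$ and
$\Lambda_z(\vJ+\vJ_1)\in\Sigma$ form a finite union of manifolds of
dimension less than $\dim_\real V$. Their projection to $V$ has measure
zero.

We now check surjectivity. Let $\varphi$ be a small radial bump function
centered at an interior point $\vy$ of $K$. By the mean value property, the
currents $\varphi\vj$ and $\nabla\times(\varphi\vj)$ radiate nonzero
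multiples of $\vG(\cdot,\vy)\vj$ and $\nabla\times(G(\cdot,\vy)\vj)$. With
$j_3=0$, the second kind gives all traces of the form
\[
 \gamma(|\vx-\vy|)\,\va,\qquad \va\in\complex^2,\qquad
 \gamma(r)=e^{ikr}(ikr-1)/r^3 .
\]
For these traces, $e^{\pm ikt}\vE_\pm=\gamma(\pm r)\va$ and
$\vE^\sharp=(\gamma(r)+\gamma(-r))\va$. For fixed $t$ and $\vth$, the
quantity $r^2$ takes uncountably many values as $\vy$ varies. Since
$\gamma(r)/\gamma(-r)$ is meromorphic and not constant, the maps
\[
 \vJ\mapsto\vE^\sharp(t\vth)\in\complex^2\quad(t\in\complex),\qquad
 \vJ\mapsto(\vE_+(t),\vE_-(t))\in\complex^4\quad(R_0<|t|<\infty)
\]
are onto. So is $\vJ\mapsto\vE_\parallel(0)$. The functional
$\vJ\mapsto\lim_{t\to\infty}\vth\wedge t\vE_+(t)$ is nonzero, as we see from
\eqref{eq:dipole} with a horizontal $\vj$ orthogonal to $\vth$.

We apply \eqref{eq:transv} in four ways:
\begin{itemize}
\item to $\vE_\parallel(0)$, with $q=0$ and $\Sigma=\{0\}$;
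\item to $\vE^\sharp$ and to $\vE_+$ on compact sets of $(t,\vth)$, with
$q=3$ and $\Sigma=\{0\}\subset\complex^2$;
\item to the functional at infinity, with $q=1$ and
$\Sigma=\{0\}\subset\complex$;
\item to $(\vE_+,\vE_-)$ at $t=2R_0$, with $q=1$ and
$\Sigma=\{\va\wedge\vb=0\}\subset\complex^4$.
\end{itemize}
By Baire's theorem, there is a dense $G_\delta$ subset of $\cG$ on which,
in addition, $\vE^\sharp(t\vth)\neq0$ for all $t\in\complex$ and all $\vth$.

{\bf Uniqueness:} Take $\vJ$ in this subset. A polynomial relation between
$E_1$ and $E_2$ would hold for $\vE_+$ and $\vE_-$ and contradict (G3). So
$\vE_\parallel=P\vF_\parallel$ as in \eqref{eq:main}. Since
$\vE^\sharp=P\vF^\sharp$, the polynomial $P(t\vth)$ has no roots for any
$\vth$, and $P$ is constant. Hence $d=\ord\vE$, which is zero by (G2) at
$t=\infty$. This proves (ii).

{\bf From the array to infinity:} Let $\vJ\in\cG$. By homogeneity we assume
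$\|\vJ'\|_{L^2}=1$, and we put
$\epsilon=\|\vE_\parallel\wedge\vE'_\parallel\|_{L^\infty(\cA)}$. Constants
below are independent of $\vJ'$, and we may assume $\epsilon\le1$. Recall
the two-constants theorem \cite{Ran}. If a holomorphic function is bounded
by $1$ on a domain of the Riemann sphere, and by $\epsilon$ on a segment in
it, then it is bounded by $\epsilon^\kappa$ on a given compact subset. The
exponent $\kappa\in(0,1)$ depends only on the three sets.

Since $\cA$ contains a disc centered at $0$, we can apply this to
$\vE_\parallel\wedge\vE'_\parallel$ in $D$, to get a bound on the segments
$\pm[2R_0,3R_0]$. We then apply it to $\vE_\pm\wedge\vE'_\pm$ in
$R_0<|t|\le\infty$. The result is
\begin{equation}
 |\vE_\pm\wedge\vE'_\pm|\le C\delta\quad\text{for }|t|\ge2R_0,
 \qquad\delta=\epsilon^{\mu_1},
 \label{eq:small}
\end{equation}
where $\mu_1$ depends only on $K$ and $\cA$.

{\bf The determinant identity with errors:} Fix $\vth$. By (G3) there is
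$R\in[2R_0,3R_0]$ such that $\vE_+\wedge\vE_-$ has no zeros on the circle
$\Gamma=\{|t|=R\}$. By (G1), (G2) and the B\'ezout identity on a disc, there
are vectors $\vb(t)$ and $\vb_+(t)$, holomorphic near $\{|t|\le R\}$ and
near $\{R\le|t|\le\infty\}$ respectively, such that
\[
 \vb\cdot\vE^\sharp=1,\qquad\vb_+\cdot t\vE_+=1 .
\]
For nearby directions we can keep $R$ and divide $\vb$ and $\vb_+$ by the
new values of these two products. By compactness of $\mathbb S^1$, the
constants below are therefore uniform in $\vth$. We write $\cO(\delta)$ for
a bound in $L^2(\Gamma)$.

Let $H=\vE_+\wedge\vE'_-+\vE_-\wedge\vE'_+$. By \eqref{eq:sum} and
\eqref{eq:small}, $\vE^\sharp\wedge\vE'^\sharp-H=\cO(\delta)$. The first
term contains only nonnegative powers of $t$ and the second only negative
powers. They are orthogonal in $L^2(\Gamma)$, so $H=\cO(\delta)$. Define
\[
 w_+=\vb_+\cdot t\vE'_+\quad(R\le|t|\le\infty),\qquad
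 w_-=\overline{\vE_-}\cdot\vE'_-/|\vE_-|^2\quad(t\in\Gamma).
\]
For any vectors in $\complex^2$ we have
$(\vv\cdot\va)\va'-(\vv\cdot\va')\va=(\va\wedge\va')(-v_2,v_1)$. With
\eqref{eq:small}, this gives $\vE'_\pm=w_\pm\vE_\pm+\cO(\delta)$. As in
\eqref{eq:key},
\[
 H=(w_--w_+)\,\vE_+\wedge\vE_-+\cO(\delta),
\]
so $w_-=w_++\cO(\delta)$. It follows that
$\vE'^\sharp=w_+\vE^\sharp+\cO(\delta)$, and hence
$w_+=\vb\cdot\vE'^\sharp+\cO(\delta)$. Let $c_{\vth}=w_+(\infty)$, which is
bounded. Projecting onto negative powers of $t$ gives
$w_+-c_{\vth}=\cO(\delta)$. Therefore
\begin{equation}
 \vE'_+-c_{\vth}\vE_+=\cO(\delta).
 \label{eq:close}
\end{equation}

{\bf Back to the array:} By \eqref{eq:close} and Cauchy's formula,
$|\vE'_\parallel-c_{\vth}\vE_\parallel|\le C\delta$ at the points $t\vth$
with $4R_0\le t\le5R_0$. The two-constants theorem in $D$ gives the bound
$C\delta^{\mu_2}$ for $0\le t\le R_0$, where $\mu_2$ depends only on $K$ and
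$\cA$. Taking $t=0$ and using $\vE_\parallel(0)\neq0$, we see that any two
of the $c_{\vth}$ differ by at most $C\delta^{\mu_2}$. So one constant $c$
serves for all directions, and \eqref{eq:stab} holds with
$\mu=\mu_1\mu_2$.
\end{proof}

\begin{remark}
The quantity $|\vE_\parallel\wedge\vE'_\parallel|$ equals
$|\vE_\parallel||\vE'_\parallel|$ times the sine of the angle between the
two complex lines. Thus \eqref{eq:stab} only requires the polarization
states to be close. It also applies to Stokes data, because
\[
 \|\vPsi-\vPsi'\|_F^2=(|\vE_\parallel|^2-|\vE'_\parallel|^2)^2
 +2|\vE_\parallel\wedge\vE'_\parallel|^2 .
\]
The current $\vJ'$ need not be close to $\vJ$. Note that \eqref{eq:stab}
controls the field on the array. The current itself is not determined, even
by full data, because of nonradiating sources.
\end{remark}

\section{Summary and future work}
\label{sec:future}
Unless it is rational, the polarization state of a coherent outgoing field
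on a piece of a plane determines the field up to a polynomial factor of
bounded degree. This factor is constant for generic currents, and a known
dipole that is separated from the scatterer and not normal to the plane
removes it. For generic currents in a fixed region, the recovery of the
field on the array is H\"older stable under an a priori bound.

Three questions are left open. The first is to estimate the constant in
\eqref{eq:stab}. We expect it to be large in the Fraunhofer regime, since
uniqueness fails for far field patterns. The second is to describe the
fields with given Stokes parameters when the polarization is rational,
which is a scalar phase retrieval problem. The third is to treat a single
partially polarized exposure with no reference. There the unknown scalar
factor becomes a $2\times2$ unitary matrix, and the identity \eqref{eq:key}
no longer applies.

\appendix
\section{Proof of Lemma~\ref{lem:lines}}
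\label{app:lines}
\begin{proof}
Call the functions $p$ and $q$. Let $D_n(\vx_0,\vth)$ be the Gram
determinant in $L^2(0,1)$ of the $2n+2$ functions $t^jp(\vx_0+t\vth)$ and
$t^jq(\vx_0+t\vth)$, $0\le j\le n$. It is real analytic on the connected
manifold $X\times\mathbb S^1$. The lines on which $p,q$ are rationally
dependent are the zeros of the $D_n$. It therefore suffices to show that no
$D_n$ vanishes identically.

Suppose that $D_n\equiv0$. On a rectangle where $p\neq0$, the function
$w=q/p$ is rational in each variable. Moreover, for each fixed $x_2$, the
$2n+2$ functions $x_1^j$ and $x_1^jw$, $0\le j\le n$, are linearly
dependent. Denote them by $\psi_a(x_1,x_2)$. Consider the determinants
$\det[\psi_a(s_b,x_2)]$ formed from some of these functions and equally
many points $s_b$. Among those that are not identically zero in $x_2$,
choose one of largest size. This size is at least $1$ and at most $2n+1$.

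Add one more function and the variable point $x_1$. The enlarged
determinant vanishes identically. Expanding it gives
$\sum_ac_a(x_2)\psi_a(x_1,x_2)=0$, where the $c_a$ are rational and not all
zero. Clearing denominators, we find that $p$ and $q$ are rationally
dependent on the rectangle, and hence on $X$. This is a contradiction.
\end{proof}

\section{Proof of Lemma~\ref{lem:factors}}
\label{app:factors}
We first prove a converse to Lemma~\ref{lem:ends}. The use of moments is
modeled on the classical range conditions for the Radon transform
\cite{Hel}.

\begin{lemma}
\label{lem:range}
Let $\Phi$ be real analytic on $X$, let $h$ be entire on $\complex^2$, let
$I\subset\mathbb S^1$ be an open arc, and let $M,R>0$. Suppose that for each
$\vth\in I$ there are functions $a_\pm$, holomorphic for $|t|>R$, with
$|a_\pm(t)|\le M/|t|$ and
\[
 \Phi(t\vth)=e^{ikt}a_+(t)\quad(t>R),\qquad
 h(t\vth)=e^{ikt}a_+(t)+e^{-ikt}a_-(t)\quad(|t|>R).
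\]
Then $\Phi\in\cT$.
\end{lemma}
\begin{proof}
We rescale so that $k=1$.

{\bf An integral representation:} Fix $\vth\in I$ and write
$a_+=\sum_{n\ge0}\alpha_nt^{-n-1}$, so that $|\alpha_n|\le MR^n$. The
entire function
\[
 \sigma(s)=i\sum_{n\ge0}\alpha_n\frac{(-i)^n(s-1)^n}{n!}
\]
satisfies $|\sigma^{(n)}|\le Me^{2R}R^n$ on $[-1,1]$, and
\begin{equation}
 a_+(t)=\sum_{n\ge0}\frac{(-1)^n\sigma^{(n)}(1)}{(it)^{n+1}} .
 \label{eq:aplus}
\end{equation}
Repeated integration by parts gives, for $|t|>R$,
\[
 \int_{-1}^1e^{its}\sigma(s)\,ds=e^{it}a_+(t)+e^{-it}\tilde a(t),
 \qquad\tilde a(t)=\cO(1/|t|).
\]
Thus the entire function
$e^{it}\big(h(t\vth)-\int_{-1}^1e^{its}\sigma\,ds\big)$ equals
$a_--\tilde a$ for $|t|>R$, and it vanishes by Liouville's theorem.
Differentiating at $t=0$, we obtain
\begin{equation}
 \int_{-1}^1s^n\sigma(s)\,ds=(-i\vth\cdot\nabla)^nh(0).
 \label{eq:moments}
\end{equation}

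{\bf Spherical harmonics:} Expand $\sigma=\sum_lc_l(\vth)\mathsf P_l$ in
Legendre polynomials. By \eqref{eq:moments}, the parity of $\mathsf P_l$ and
$|\vth|=1$, the coefficient $c_l$ agrees on $I$ with a homogeneous
polynomial $p_l(x_1,x_2)$ of degree $l$. By Rodrigues' formula,
\[
 |c_l(\vth)|=\frac{l+1/2}{2^l\,l!}
 \Big|\int_{-1}^1(1-s^2)^l\sigma^{(l)}(s)\,ds\Big|\le\frac{C^{l+1}}{l!}.
\]
Let $\|p\|$ denote the sum of the moduli of the coefficients of $p$. For a
polynomial of degree at most $l$ in one variable, Bernstein's lemma
\cite{Ran} and Cauchy's estimates bound $\|p\|$ by $C^{l+1}$ times the
maximum of $|p|$ on a fixed interval. Apply this to $p_l(1,\cdot)$, using a
subarc of $I$ on which $\theta_1$ stays away from zero. We get
$\|p_l\|\le C^{l+1}/l!$, with a new constant $C$. With
$\Delta_\parallel=\partial_1^2+\partial_2^2$, the polynomial
\[
 Y_l=\sum_j\frac{(-1)^jx_3^{2j}}{(2j)!}\,\Delta_\parallel^jp_l
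\]
is harmonic, is homogeneous of degree $l$, and equals $p_l$ on $X$. Since
$\|\Delta_\parallel^jp_l\|\le\frac{l!}{(l-2j)!}\|p_l\|$, we have
$\|Y_l\|\le2^l\|p_l\|$. So $|Y_l|\le C_1^{l+1}/l!$ on the unit sphere, for
some $C_1$.

{\bf An outgoing solution near infinity:} For $|\vom|=1$, define
\begin{equation}
 U(t\vom)=\sum_{l\ge0}i^lh_l^{(1)}(t)Y_l(\vom)
 =e^{it}\sum_{l\ge0}\sum_{n=0}^l
 \frac{(-1)^n\mathsf P_l^{(n)}(1)}{(it)^{n+1}}\,Y_l(\vom).
 \label{eq:U}
\end{equation}
The second equality is the explicit formula for the spherical Hankel
functions, in which
\[
 \mathsf P_l^{(n)}(1)=\frac{(l+n)!}{2^n\,n!\,(l-n)!}\le\frac{2^l\,l!}{(l-n)!}.
\]
For $|t|\ge\rho$ it follows that
$\sum_n\mathsf P_l^{(n)}(1)|t|^{-n}\le e^\rho\,l!\,(2/\rho)^l$. Fix
$\rho>\max(2C_1,R)$. The double series for $te^{-it}U$ then converges
absolutely and uniformly for complex $|t|\ge\rho$ and $|\vom|=1$. Thus $U$
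solves the Helmholtz equation for $|\vx|>\rho$. Also $te^{-it}U$ is
holomorphic in $t$ and uniformly bounded, so $U$ satisfies the radiation
condition.

For $\vom=\vth\in I$, we sum over $l$ first in \eqref{eq:U}. The $c_l$ decay
factorially, so $\sum_lc_l\mathsf P_l^{(n)}(1)=\sigma^{(n)}(1)$. By
\eqref{eq:aplus}, $U=\Phi$ on a sector of $X$. By analyticity, $U=\Phi$ on
$X\cap\{|\vx|>\rho\}$.

{\bf Moving the sources above the plane:} Let $\chi$ be a smooth cutoff that
equals $1$ near $\{|\vx|\le\rho\}$ and is supported in $\{|\vx|<\rho'\}$.
Put
\[
 W=\chi\,\Phi(x_1,x_2)+(1-\chi)U,\qquad f=(\Delta+1)W .
\]
Then $W=\Phi$ on $X$, and $f$ is supported in $\{|\vx|<\rho'\}$. Let $f_o$
be odd in $x_3$ and equal to $f$ for $x_3<0$. The continuous function
$V=W+\int G(\cdot,\vy)f_o(\vy)\,d\vy$ satisfies the radiation condition,
and it equals $\Phi$ on $X$ because the integral is odd. Since
$(\Delta+1)V=f-f_o$, it solves the Helmholtz equation for $x_3<0$ and for
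$|\vx|>\rho'$.

By the Cauchy--Kovalevskaya theorem, there is a solution $V_0$ with trace
$\Phi$ in a thin cylinder $\{|\vx_\parallel|<\rho'+1,\ |x_3|<\eta\}$, where
$\vx_\parallel=(x_1,x_2)$ and $0<\eta<\rho'$. Odd reflection of $V-V_0$
extends $V|_{x_3\le0}$ to a solution in this cylinder. By analyticity, the
extension agrees with $V$ where $|\vx_\parallel|>\rho'$. Together they
define an outgoing wave with trace $\Phi$ and with sources in
$\{|\vx_\parallel|\le\rho',\ \eta\le x_3\le\rho'\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factors}]
For (a), apply Lemma~\ref{lem:range} with $\Phi=Pu$, $h=Pu^\sharp$ and
$a_\pm=P(t\vth)u_\pm$. By the definition of $\nu$, used in the directions
$\pm\vth$, we have $u_\pm=\cO(|t|^{-\nu(u)-1})$ uniformly in $\vth$. This
gives the required bound on $a_\pm$.

For (b), the coprime polynomials $A$ and $B$ have finitely many common
zeros in $\complex^2$. Away from these points, $u/A=v/B$ defines a
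holomorphic function $\Phi$ on a complex neighborhood of $X$. The isolated
singularities are removable by Hartogs' theorem, so $\Phi$ is real analytic
on $X$. Since $Av^\sharp=Bu^\sharp$, the same argument shows that
$h=u^\sharp/A$ is entire. Choose an arc $I$ on whose closure the homogeneous
part of top degree of $A$ does not vanish. Then $|A(t\vth)|$ is bounded
away from zero for $\vth\in I$ and large $|t|$, and Lemma~\ref{lem:range}
applies with $a_\pm=u_\pm/A(t\vth)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BCG} P.~Bardsley, M.~Cassier and F.~Guevara Vasquez, {\em Imaging
small polarizable scatterers with polarization data}, arXiv:1803.11443
(2018).

\bibitem{BM} S.~Bochner and W.~T.~Martin, {\em Several Complex Variables},
Princeton University Press, 1948.

\bibitem{BS} Yu.~M.~Bruck and L.~G.~Sodin, {\em On the ambiguity of the image
reconstruction problem}, Opt. Commun., 30 (1979).

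\bibitem{CK} D.~Colton and R.~Kress, {\em Inverse Acoustic and
Electromagnetic Scattering Theory}, 2nd ed., Springer, 1998.

\bibitem{Dei} P.~Deift, {\em Orthogonal Polynomials and Random Matrices: A
Riemann--Hilbert Approach}, Courant Lecture Notes 3, 1999.

\bibitem{Hel} S.~Helgason, {\em The Radon Transform}, 2nd ed., Birkh\"auser,
1999.

\bibitem{JP} P.~Jaming and S.~P\'erez-Esteva, {\em The phase retrieval
problem for solutions of the Helmholtz equation}, arXiv:1703.03742 (2017).

\bibitem{KPKE} J.~Kornprobst, A.~Paulus, J.~Knapp and T.~F.~Eibert, {\em
Phase retrieval for partially coherent observations}, arXiv:2002.02939
(2020).

\bibitem{Mar} S.~Maretzke, {\em A uniqueness result for propagation-based
phase contrast imaging from a single measurement}, Inverse Problems, 31
(2015), 065003.

\bibitem{NN} A.~V.~Nair and R.~G.~Novikov, {\em A holographic uniqueness
theorem for the two-dimensional Helmholtz equation}, J. Geom. Anal., 35
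(2025), 123.

\bibitem{Nov} R.~G.~Novikov, {\em A holographic uniqueness theorem}, Proc.
Steklov Inst. Math., 325 (2024), pp.~218--223.

\bibitem{NovPassive} R.~G.~Novikov, {\em A holographic global uniqueness in
passive imaging}, arXiv:2405.10333 (2024).

\bibitem{NS} R.~G.~Novikov and V.~N.~Sivkin, {\em A two-point phase
recovering with spherical wave reference}, arXiv:2608.20301 (2026).

\bibitem{Ran} T.~Ransford, {\em Potential Theory in the Complex Plane},
Cambridge University Press, 1995.

\bibitem{RDN} O.~Raz, N.~Dudovich and B.~Nadler, {\em Vectorial phase
retrieval of 1-D signals}, IEEE Trans. Signal Process., 61 (2013),
pp.~1632--1643.

\bibitem{Wil} C.~H.~Wilcox, {\em A generalization of theorems of Rellich and
Atkinson}, Proc. Amer. Math. Soc., 7 (1956), pp.~271--276.

\bibitem{XLTK} G.~Xu, H.~Liu, L.~Tong and T.~Kailath, {\em A least-squares
approach to blind channel identification}, IEEE Trans. Signal Process., 43
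(1995), pp.~2982--2993.

\bibitem{XZZ} X.~Xu, B.~Zhang and H.~Zhang, {\em Uniqueness in inverse
acoustic and electromagnetic scattering with phaseless near-field data at a
fixed frequency}, arXiv:1906.05116 (2019).

\end{thebibliography}
\end{document}
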